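# Distributed Adaptive Optimization on Directed Graphs: Counterexamples and a Short Convergence Proof for Small Gradient Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note revisits the adaptive algorithm of Li, Ding, Sun and Li for minimizing a strongly convex sum of possibly nonconvex costs over a strongly connected directed graph. Their main theorem asserts global convergence for all positive control gains when the local gradients are locally Lipschitz. That theorem is false, so it has no proof at its stated strength. A two-agent polynomial example escapes in finite time, and a three-agent example diverges although its gradients are globally Lipschitz. A corrected theorem is then proved for the unchanged algorithm, using three elementary energy inequalities. Under the original assumptions, convergence holds from any compact set of initial states once the gradient gain is small enough. For globally Lipschitz gradients, it holds from every initial state under an explicit bound on that gain. Unbalanced graphs are also covered when the left null vector of the Laplacian matrix is known.**

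***Index Terms*—Adaptive control, counterexample, distributed optimization, small-gain argument.**

## I. Introduction

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging data with neighbors. Continuous-time algorithms of proportional-integral type were studied in [1], and were analyzed on weight-balanced directed graphs in [2], [3]. These analyses assume convex local costs, and their gain conditions involve global quantities such as the network connectivity.

Li, Ding, Sun and Li [4] proposed to remove both restrictions by giving each agent an adaptive coupling gain, of the kind used for consensus in [5]. Theorem 1 of [4] asserts convergence from every initial state and for all positive static gains. It assumes only a strongly connected weight-balanced graph, a strongly convex total cost and locally Lipschitz gradients. A variant for unbalanced graphs and globally Lipschitz gradients appears in [6]. The closest work to the positive results below is [7], which treats *constant* coupling gains. There, exponential convergence is obtained for nonconvex local costs with globally Lipschitz gradients, provided that the gains are suitably tuned and the gradient gain is small.

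This note first shows that Theorem 1 of [4] is false, even for undirected graphs and globally Lipschitz gradients. It then gives a short, self-contained proof of the following statements for the same algorithm, under the assumptions of [4].

1. For arbitrary positive gains, a solution converges if and only if its states $x_i$ and its adaptive gains are bounded.
2. If the gradients are globally $M$-Lipschitz, every solution converges when $\gamma_2M$ is below an explicit constant of the graph. Here $\gamma_2$ is the gradient gain.
3. If the gradients are only locally Lipschitz, every solution starting in a given compact set converges when $\gamma_2$ is small enough.

These statements are weaker than the claim of [4], since the choice of $\gamma_2$ requires global information. The counterexamples show that the bound in 2) cannot be dropped, and that the threshold in 3) must depend on the initial set.

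Several ingredients are borrowed. The function $W_3$ below comes from [4], [5], and the combination $x+v$ is used in [4]. Lemma 1 is an elementary counterpart of the Laplacian inequality that [4] quotes from [8]. Closing a cycle of norm estimates around a gradient-tracking error follows the small-gain method of [9]. Bounding an adaptive gain through an integral inequality is classical in high-gain adaptive control [10], [11].

Section II collects the preliminaries, and Section III states the problem. Sections IV and V treat balanced and unbalanced graphs. Section VI contains the counterexamples, which can be read directly after Section III. Section VII concludes the note.

## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$. For a signal $\phi$ on an interval $[0,T]$, we write $\|\phi\|=(\int_0^T|\phi|^2dt)^{1/2}$. For $z=(z_1,\dots,z_N)\in\mathbb R^{Nn}$, let

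$$\bar z=\frac1N\sum_i z_i,\qquad Qz=\mathbf 1_N\otimes\bar z,\qquad P=I-Q .$$

Thus $Q$ and $P$ are the orthogonal projections onto the consensus subspace and its complement.

### B. Graph Theory

A directed graph on $N\ge2$ nodes has weights $a_{ij}\ge0$ and Laplacian matrix $\mathcal L$. Put $L=\mathcal L\otimes I_n$, so that $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$. The graph is weight-balanced if $\mathbf 1_N^{\mathrm T}\mathcal L=0$. Let $\ell$ be the operator norm of $L$, and let

$$\lambda=\min\{z^{\mathrm T}Lz:\ Qz=0,\ |z|=1\}\le\ell .$$

*Lemma 1:* Let the graph be strongly connected and weight-balanced.

1) $LQ=QL=0$ and $\lambda>0$. Moreover, $z^{\mathrm T}Lz\ge\lambda|Pz|^2$ and $|Lz|\ge\lambda|Pz|$ for all $z$.

2) If $p_i\ge0$ and $\sum_ip_i=1$, then $|\bar z-\sum_ip_iz_i|\le|Pz|$.

3) If $Qe=0$ and $u_i=k_ie_i$ with $k_i>0$, then $|Qu|\le\sqrt N|Pu|$.

*Proof:* The rows and columns of $\mathcal L$ sum to zero. Hence $LQ=QL=0$ and $z^{\mathrm T}Lz=\frac12\sum_{i,j}a_{ij}|z_i-z_j|^2$, which vanishes only at consensus. Therefore $\lambda>0$, and $\lambda|Pz|^2\le z^{\mathrm T}Lz\le|Pz||Lz|$.

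Part 2) holds because $|\bar z-z_i|\le|Pz|$ for each $i$. For 3), take $p_i$ proportional to $1/k_i$. Then $\sum_ip_iu_i=0$, and 2) gives $|\bar u|\le|Pu|$. ■

### C. An Energy Inequality

*Lemma 2:* Let $W\ge0$ be absolutely continuous, let $\phi,\psi\ge0$ be continuous, and let $c>0$. If $\dot W\le-c\phi^2+\phi\psi$ almost everywhere on $[0,T]$, then

$$\|\phi\|\le\frac{\|\psi\|}{c}+\sqrt{\frac{W(0)}{c}},\qquad W(T)\le W(0)+\frac{\|\psi\|^2}{4c}.$$

*Proof:* Integration gives $W(T)+c\|\phi\|^2\le W(0)+\|\phi\|\|\psi\|$. Both bounds follow from this quadratic inequality in $\|\phi\|$. ■

## III. Problem Statement

Agent $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$, and the network seeks to solve

$$\min_{z\in\mathbb R^n}f(z),\qquad f=\sum_{i=1}^Nf_i. \tag{1}$$

The assumptions are those of [4].

*Assumption 1:* Each $f_i$ is differentiable with a locally Lipschitz gradient. The sum $f$ is strongly convex, that is, $(z-z')^{\mathrm T}(\nabla f(z)-\nabla f(z'))\ge m|z-z'|^2$ for some $m>0$ and all $z,z'$.

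*Assumption 2:* The graph is strongly connected.

Let $x^\star$ be the minimizer of $f$, let $\tilde x=\mathbf 1_N\otimes x^\star$, and let $F(x)=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$. Define

$$e=Lx,\qquad\beta_i=|e_i|^2,\qquad u_i=\gamma_1(\alpha_i+\beta_i)e_i .$$

Algorithm (3) of [4] is

$$\dot v=u,\qquad\dot x=-\gamma_2F(x)-u-Lv,\qquad\dot\alpha_i=\beta_i, \tag{2}$$

with $\gamma_1,\gamma_2>0$. Initial states always satisfy $\alpha_i(0)>0$. The right-hand side is locally Lipschitz, so each initial state determines a unique maximal solution.

We say that a solution *converges* if it exists for all $t\ge0$, every $x_i$ tends to $x^\star$, and all $v_i$ and $\alpha_i$ have finite limits.

## IV. Convergence on Weight-Balanced Directed Graphs

Throughout this section, Assumptions 1 and 2 hold and the graph is weight-balanced. The first lemma reduces convergence to boundedness.

*Lemma 3:* For any $\gamma_1,\gamma_2>0$, a maximal solution of (2) converges if and only if $x$ and $\alpha$ are bounded.

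*Proof:* Necessity is clear, so let $x$ and $\alpha$ be bounded. The vector $q=L(x+v)$ satisfies $Qq=0$ and $\dot q=-Lq+L(e-\gamma_2F(x))$. The last term is bounded, so Lemma 1 shows that $q$ is bounded. Hence $Lv$ and $Pv$ are bounded. Since $\dot v=u$ is also bounded, the solution exists for all time. The monotone gains $\alpha_i$ have limits, and therefore $\int_0^\infty|e|^2dt<\infty$.

The bounded triple $(x,Lv,\alpha)$ obeys an autonomous equation, so its limit set is compact and invariant. Along a complete orbit in that set, $\alpha$ is constant. Thus $e=u=0$, $x=\mathbf 1_N\otimes\bar x$ and $\dot{\bar x}=-\frac{\gamma_2}N\nabla f(\bar x)$. By strong convexity, the only solution of this equation that is bounded on all of $\mathbb R$ is $x^\star$. It follows that $x\to\tilde x$ and $Lv\to-\gamma_2F(\tilde x)$. In particular, $Pv$ has a limit.

It remains to treat $\bar v$. Put

$$p_i=\frac{1/\alpha_i}{\sum_j1/\alpha_j},\qquad\sigma=\sum_ip_iv_i,\qquad\alpha_{\min}=\min_i\alpha_i(0).$$

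Then $\sum_ip_i\alpha_ie_i=0$, $\sum_i\dot p_i=0$ and $|\dot p_i|\le p_i|e|^2/\alpha_{\min}$. Consequently, along every solution,

$$|\dot\sigma|=\Big|\gamma_1\sum_ip_i\beta_ie_i+\sum_i\dot p_i(v_i-\bar v)\Big|\le|e|^2\Big(\gamma_1|e|+\frac{|Pv|}{\alpha_{\min}}\Big). \tag{3}$$

Here the right-hand side is integrable. So $\sigma$ has a limit, and so does $\bar v=\sigma-\sum_ip_i(Pv)_i$. ■

To prove boundedness, introduce

$$y=Qx,\qquad w=\gamma_2PF(y)+L(x+v),$$

and the nonnegative functions

$$W_1=\gamma_2\big(f(\bar x)-f(x^\star)\big),\qquad W_2=\tfrac12|w|^2,\qquad W_3=\tfrac{\gamma_1}4\sum_i(2\alpha_i+\beta_i)\beta_i .$$

*Lemma 4:* Let $B$ be either $\mathbb R^{Nn}$ or a closed ball centered at $\tilde x$. Suppose that $F$ is $M$-Lipschitz on $B$, that $x(t)\in B$ on $[0,T]$, and that

$$\gamma_2M\sqrt N\,\ell/\lambda^2\le\theta<1. \tag{4}$$

Then $\|e\|$, $\|w\|$, $W_1(T)$, $W_2(T)$ and $W_3(T)$ are bounded by a constant that depends only on the graph, $\theta$, $\gamma_1$ and an upper bound for the initial values $W_j(0)$.

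*Proof:* The letter $C$ denotes constants of this kind. Since $Q\tilde x=\tilde x$, we have $y\in B$. Put $d=\gamma_2(F(x)-F(y))-e$. Condition (4) implies $\gamma_2M\le\lambda$, so $|d|\le\lambda|Px|+|e|\le2|e|$.

In these variables, $\dot x=-\gamma_2QF(y)-(u+w+d)$ and $Qw=0$. Hence

$$\begin{aligned}
\dot y&=-\gamma_2QF(y)-Q(u+d),\\
\dot w&=-L(w+d)+\gamma_2P\tfrac{\mathrm d}{\mathrm dt}F(y),\\
\dot e&=-L(u+w+d).
\end{aligned}$$

The function $F(y(t))$ is absolutely continuous, with $|\frac{\mathrm d}{\mathrm dt}F(y)|\le M|\dot y|$ almost everywhere. Also,

$$\dot W_1=(\gamma_2QF(y))^{\mathrm T}\dot y,\qquad\dot W_3=u^{\mathrm T}\dot e+\tfrac{\gamma_1}2\sum_i\beta_i^2,$$

and $\gamma_1\sum_i\beta_i^2\le u^{\mathrm T}e\le|Pu||e|$. Substituting the three equations and using Lemma 1 gives

$$\begin{aligned}
\dot W_1&\le-|\dot y|^2+|\dot y|\big(\sqrt N|Pu|+2|e|\big),\\
\dot W_2&\le-\lambda|w|^2+|w|\big(\gamma_2M|\dot y|+2\ell|e|\big),\\
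\dot W_3&\le-\lambda|Pu|^2+|Pu|\big(\ell|w|+(2\ell+\tfrac12)|e|\big).
\end{aligned} \tag{5}$$

Write $E=1+\|e\|$. By Lemma 2,

$$\|\dot y\|\le\sqrt N\|Pu\|+CE,\qquad\|w\|\le\frac{\gamma_2M}\lambda\|\dot y\|+CE,\qquad\|Pu\|\le\frac\ell\lambda\|w\|+CE .$$

The product of the three coefficients is at most $\theta<1$. Therefore $\|\dot y\|$, $\|w\|$ and $\|Pu\|$ are at most $CE$, and by Lemma 1 so is $\|u\|$.

On the other hand, the adaptive law gives

$$\|u_i\|^2\ge\gamma_1^2\int_0^T\alpha_i^2\dot\alpha_i\,dt\ge\frac{\gamma_1^2}3\big(\alpha_i(T)-\alpha_i(0)\big)^3=\frac{\gamma_1^2}3\|e_i\|^6 .$$

Thus $\|e\|^3\le C(1+\|e\|)$, which forces $\|e\|\le C$. All the norms above are then bounded by $C$, and the second inequality of Lemma 2 bounds each $W_j(T)$. ■

*Theorem 1:* Let Assumptions 1 and 2 hold, let the graph be weight-balanced, and let $\gamma_1>0$ be arbitrary.

1) If every $\nabla f_i$ is $M$-Lipschitz on $\mathbb R^n$ and

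$$\gamma_2M<\frac{\lambda^2}{\sqrt N\,\ell}, \tag{6}$$

then every solution of (2) converges.

2) Without any global Lipschitz condition, for each compact set $\mathcal K$ of initial states there is $\gamma^\star>0$ such that, for $0<\gamma_2\le\gamma^\star$, every solution of (2) starting in $\mathcal K$ converges.

*Proof:* 1) Apply Lemma 4 with $B=\mathbb R^{Nn}$. The bound on $W_1$ controls $\bar x$, and the bound on $W_3$ controls $e$ and hence $Px$. Also $\alpha_i(T)=\alpha_i(0)+\|e_i\|^2$ is bounded. These bounds do not depend on $T$, so Lemma 3 applies.

2) Take a radius $R$ larger than $|x(0)-\tilde x|$ for all initial states in $\mathcal K$. Let $M\ge1$ bound both $|F|$ and the Lipschitz constant of $F$ on the ball of radius $2R$ about $\tilde x$. Choose $\gamma^\star$ so that $\gamma_2\le\gamma^\star$ implies $\gamma_2M^2\le1$ and (4) with $\theta=\frac12$.

Suppose that $|x-\tilde x|\le R$ on $[0,T]$. The constants below are independent of $R$, $M$, $\gamma_2$, $T$ and the initial state in $\mathcal K$. Since $\gamma_2\le1$, the values $W_j(0)$ are bounded by such a constant. Lemma 4 therefore bounds $\|e\|$ and $\|w\|$, and also $|e|$ and $|w|$ throughout $[0,T]$.

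Let $\xi=\bar x+\bar v-\sigma$, with $\sigma$ as in (3). We have $\lambda|Pv|\le|Lv|\le|e|+|w|+\gamma_2M$. By Lemma 1,

$$|x-\mathbf 1_N\otimes\xi|\le|Px|+\sqrt N|Pv|\le C(|e|+|w|+\gamma_2M)\le C_1. \tag{7}$$

If $R\ge C_1$, then $\mathbf 1_N\otimes\xi$ lies in the ball of radius $2R$. Since $\dot{\bar x}+\dot{\bar v}=-\frac{\gamma_2}N\sum_i\nabla f_i(x_i)$, estimates (3) and (7) give $\dot\xi=-\frac{\gamma_2}N\nabla f(\xi)+b$ with

$$|b|\le\gamma_2M|x-\mathbf 1_N\otimes\xi|+|\dot\sigma|\le C\big(\gamma_2+|e|^2+|w|^2\big).$$

The last step uses $\gamma_2^2M^2\le\gamma_2$. Strong convexity now yields

$$|\xi(t)-x^\star|\le|\xi(0)-x^\star|+\int_0^t\exp\Big(-\frac{\gamma_2m}{N}(t-s)\Big)|b(s)|\,ds\le C .$$

Together with (7), this gives $|x-\tilde x|\le C_2$ on $[0,T]$.

Fix $R>\max(C_1,C_2)$, and then fix $M$ and $\gamma^\star$ as above. The quantity $|x-\tilde x|$ can never reach $R$. So $x$ is bounded, Lemma 4 bounds $\alpha$, and Lemma 3 applies. ■

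*Remark 1:* Condition (6) does not involve $\gamma_1$, $\alpha_i(0)$ or $m$. Adaptation thus removes the need to tune the coupling gain, but not the need to tune the gradient gain. The corresponding conditions for constant gains in [7] restrict the coupling gains and involve $m$, and they also yield an exponential rate. No rate is claimed here.

*Remark 2:* The proof in [4] has two gaps. It uses Lipschitz constants on the set $|x-\tilde x|\le|x(0)-\tilde x|$, which is not shown to be invariant. It also absorbs $|x-\tilde x|^2$ into a multiple of $|e|^2$. This is justified only while $|e|$ stays away from zero, because $e$ does not see the average of $x$. The argument in the arXiv version of [6] similarly uses $|Lz|^2\ge c|z|^2$, which fails at nonzero consensus vectors.

## V. Convergence on Unbalanced Directed Graphs

Under Assumption 2, the Perron–Frobenius theorem provides a positive vector $r$ with $r^{\mathrm T}\mathcal L=0$. Normalize it by $\sum_ir_i=N$, and put $r_{\min}=\min_ir_i$. Algorithm (27) of [4] is (2) with

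$$F(x)=\big(\nabla f_1(x_1)/r_1,\dots,\nabla f_N(x_N)/r_N\big). \tag{8}$$

A different normalization of $r$ only rescales $\gamma_2$. Define $Q$, $P$, $\lambda$ and $\ell$ using the weighted inner product and mean

$$\langle z,z'\rangle=\sum_ir_iz_i^{\mathrm T}z_i',\qquad\bar z=\frac1N\sum_ir_iz_i. \tag{9}$$

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $F$ be given by (8). Then Lemma 3 and part 2) of Theorem 1 remain true. Moreover, every solution converges if each $\nabla f_i/r_i$ is $M$-Lipschitz on $\mathbb R^n$ and $\gamma_2M<\lambda^2\sqrt{r_{\min}/N}/\ell$.

*Proof:* See the Appendix. ■

## VI. Counterexamples

Both examples use $n=1$ and a complete undirected graph. They satisfy all the hypotheses of Theorem 1 of [4].

### A. Example 1: Escape in Finite Time

Let $N=2$, $a_{12}=a_{21}=\frac12$, and

$$f_1(z)=\frac{z^2}2-\frac{z^5}5,\qquad f_2(z)=\frac{z^2}2+\frac{z^5}5 .$$

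Then $f(z)=z^2$. Let $\gamma_1,\gamma_2>0$ be arbitrary. System (2) has solutions of the form $x=(s,-s)$, $v=(\mu,-\mu)$, $\alpha=(A,A)$, where

$$\dot s=\gamma_2(s^4-s)-\gamma_1(A+s^2)s-\mu,\qquad\dot\mu=\gamma_1(A+s^2)s,\qquad\dot A=s^2. \tag{10}$$

Choose $S>1$ so large that, for all $s\ge S$,

$$\gamma_2(s^4-s)-\gamma_1(s^2+s^3)-s\ \ge\ \tfrac12\gamma_2s^4\ >\ \max\{s^2,\gamma_1(s^2+s^3)\}.$$

Start from $(s,\mu,A)=(S,0,1)$. As long as $s\ge S$, $\mu<s$ and $A<s$, we have

$$\dot s\ge\tfrac12\gamma_2s^4>\max\{\dot A,\dot\mu\}.$$

Thus $s$, $s-\mu$ and $s-A$ all increase, and the three conditions persist. The inequality $\dot s\ge\frac12\gamma_2s^4$ forces $s$ to become infinite by time $2/(3\gamma_2S^3)$.

For these costs, therefore, no choice of gains gives global convergence. In particular, $\gamma^\star$ in Theorem 1 must depend on $\mathcal K$.

The same example refutes Theorem 2 of [4]. Add a third agent with $f_3=0$, and let the only nonzero weights be $a_{13}=a_{23}=1$ and $a_{31}=a_{32}=\frac12$. This graph is strongly connected and unbalanced, with $r_1=r_2$. The solutions of the above form with $x_3=v_3=0$ obey (10), with $\gamma_2/r_1$ in place of $\gamma_2$.

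### B. Example 2: Divergence With Globally Lipschitz Gradients

Let $N=3$ and $a_{ij}=\frac13$ for $i\ne j$, so that $L=P$. Let $\gamma_1,\gamma_2>0$ be arbitrary. Put

$$c=(1,1,-2),\qquad h=(-9,-9,27),\qquad\tau=2\gamma_1^{-1/2}\exp(t),$$

and consider, for $t\ge0$,

$$x_i=\tfrac12\gamma_1\tau^3+c_i\tau,\qquad v_i=\tfrac12\gamma_1c_i^3\tau^3,\qquad\alpha_i=\tfrac12c_i^2\tau^2. \tag{11}$$

Then $e_i=c_i\tau$, $u_i=\frac32\gamma_1c_i^3\tau^3$ and $(Lv)_i=\frac32\gamma_1c_i\tau^3$. The equations for $v$ and $\alpha$ in (2) are satisfied. Since $h_i=-3(1+c_i+c_i^3)$, the equation for $x$ is satisfied exactly when

$$\gamma_2f_i'\big(\tfrac12\gamma_1\tau^3+c_i\tau\big)=\tfrac12\gamma_1h_i\tau^3-c_i\tau. \tag{12}$$

Write $\kappa=\frac32\gamma_1\tau^2\ge6$. We have $dx_i/d\tau=\kappa+c_i>0$, so (12) defines $f_i'$ on $[x_i(0),\infty)$. On this half-line,

$$\gamma_2f_1''=\gamma_2f_2''=-9+\frac8{\kappa+1}\in(-9,0),\qquad\gamma_2f_3''=27+\frac{56}{\kappa-2}\in(27,41].$$

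Extend each $f_i'$ affinely to the left with matching slope, and integrate to obtain $f_i$. The displayed ranges then hold on all of $\mathbb R$. Hence every gradient is globally Lipschitz with constant $41/\gamma_2$, and $f''\ge9/\gamma_2$.

Nevertheless, (11) is a solution of (2) along which every $x_i$ and every $\alpha_i$ tends to infinity. Condition (6), which here reads $\gamma_2M<1/\sqrt3$, therefore cannot be omitted.

The mechanism is that unequal adaptive gains give $u$ a nonzero average. This average drives the common part of $x$, which grows like $\tau^3$, while the disagreement grows only like $\tau$.

## VII. Conclusion

The global convergence theorems of [4] do not hold as stated. Under the same assumptions, the algorithm converges semiglobally as the gradient gain decreases. It converges globally when the gradients are globally Lipschitz and the gradient gain satisfies an explicit bound. The threshold (6) is not claimed to be sharp. Both counterexamples use nonconvex local costs, and this note does not settle the case of convex local costs with arbitrary gains.

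## Appendix

### A. Proof of Theorem 2

Use the inner product (9) on $\mathbb R^{Nn}$, keeping the Euclidean norm on each block $\mathbb R^n$. From $r^{\mathrm T}\mathcal L=0$ we obtain

$$LQ=QL=0,\qquad\langle z,Lz\rangle=\tfrac12\sum_{i,j}r_ia_{ij}|z_i-z_j|^2 .$$

So part 1) of Lemma 1 is unchanged. Since $|z_i-\bar z|\le|Pz|/\sqrt{r_{\min}}$, parts 2) and 3) hold with the extra factor $1/\sqrt{r_{\min}}$. In part 3), take $p_i$ proportional to $r_i/k_i$.

The map (8) is the gradient of $\sum_if_i(x_i)$ for this inner product, and its weighted mean is $\frac1N\sum_i\nabla f_i(x_i)$. Hence the averaged equations and the formula for $\dot W_1$ are unchanged.

In the definition of $\sigma$, take $p_i$ proportional to $r_i/\alpha_i$. Then $\sum_ip_i\alpha_ie_i=0$ again, and the bound (3) holds up to a constant factor. Finally, take

$$W_3=\tfrac{\gamma_1}4\sum_ir_i(2\alpha_i+\beta_i)\beta_i .$$

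Then $\dot W_3=\langle u,\dot e\rangle+\frac{\gamma_1}2\sum_ir_i\beta_i^2\le\langle u,\dot e\rangle+\frac12\langle u,e\rangle$.

It follows that (5) holds with $\sqrt{N/r_{\min}}$ in place of $\sqrt N$. With the same replacement in (4), (6) and (7), the proofs of Lemma 3, Lemma 4 and Theorem 1 apply, with constants that also depend on $r$. ■
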